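# Observational Equivalence of Markov Regime-Switching Models with Covariate-Dependent and Constant Transition Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether covariate-dependent transition probabilities enlarge the set of processes that regime-switching models can generate. They do not, provided the observations are noisy enough; one additive error with a density suffices. Every such model with $K$ regimes has exactly the law of a first-order autoregression whose conditional density depends on the current and previous values of an i.i.d. regime with $K+1$ states. It is therefore also a standard Markov-switching model with $(K+1)^2$ regimes and a constant transition matrix. For almost every Gaussian autoregression with a switching intercept and logistic transitions, $K+1$ is minimal and the standard form needs more than $K^2/2$ regimes. When such a model has two regimes, the constant matrix can be chosen strictly positive if and only if the two logistic slopes sum to zero.

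## 1 Introduction

In the regime-switching model of Hamilton (1989), the hidden regime is autonomous. It affects the observations but does not respond to them. Diebold, Lee and Weinbach (1994) and Filardo (1994) let the transition probabilities depend on lagged observables, and this specification is now the usual way to ask whether a variable drives regime changes. It has its own likelihood theory. The results of Douc, Moulines and Rydén (2004) for autonomous regimes were extended by Ailliot and Pène (2015) and by Pouzo, Psaradakis and Sola (2022; henceforth PPS), whose framework we adopt.

As a family of pairs of kernels, the class of PPS is clearly larger than the homogeneous class. We ask whether it is larger as a family of distributions for the data. One would expect so. A movement in the covariate changes the next regime, and the hidden chain passes the effect on to all later dates. In a homogeneous model, the hidden chain is unaffected by the covariate, and the observation equation remembers it for one period only.

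Our main result is that the expectation is wrong. Under a condition on the observation noise, and none on the transition functions, every $K$-regime model is observationally equivalent to a model with $K+1$ independent, equiprobable regimes. The observation equation keeps its single lag and, as in Hamilton's mean-adjusted specification, involves both the current and the previous regime. Pairing consecutive regimes gives a standard homogeneous model with $(K+1)^2$ states. The equivalence is exact. For the Gaussian-logistic model, we show that one additional regime is generically necessary and that the quadratic order of the standard form cannot be improved. With two regimes, we also determine when the constant transition matrix can be strictly positive.

The closest earlier work concerns identification. Gassiat, Cleynen and Robin (2016) identify nonparametric hidden Markov models under rank conditions. Hu and Shum (2012) and Higgins and Jochmans (2022) allow the hidden state to respond to past observables, and identify its transition law under injectivity or rank conditions. Balsells-Rodas et al. (2026a, 2026b) obtain identification of switching autoregressions, including observation-dependent switching, by restricting the regime-specific distributions. These results establish uniqueness within a class of models. They do not say whether the same process has a representation without feedback once more regimes are allowed, a question which, to our knowledge, has not been studied. One case is elementary: if the observations have no autoregressive dynamics, the pair formed by the current and next regimes is itself an autonomous chain. That argument fails when the covariate is autoregressive.

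Our construction uses the one-time pad of Shannon (1949). The old regime is added to a key read from the current observation, so that the sum is independent of the past. The use of observation noise as a source of randomization goes back to Dvoretzky, Wald and Wolfowitz (1951). Shah and Peters (2020) hide one variable in the digits of another to approximate any continuous law by a conditionally independent one; here the observed law must not change at all. The lower bounds begin with the linear algebra of equivalent hidden Markov models (Blackwell and Koopmans, 1957; Ito, Amari and Kobayashi, 1992), with a change of basis that now depends on the observation.

Section 2 sets out the models. Section 3 establishes the equivalence, and Section 4 shows in which respects it is optimal. Section 5 applies the results to the simulation design of PPS. Proofs are in the Appendix.

We write $X^t=(X_i)_{i\le t}$ and $x_0^t=(x_0,\dots,x_t)$. The fractional part of $a$ is $\langle a\rangle$, and $|a|_{\mathbb T}$ is the distance from $a$ to the nearest integer. Probability vectors are rows, $e_s$ is the $s$-th unit row vector, and $\mathbf 1$ is a column of ones. Matrix inequalities are entrywise, and $\|\cdot\|$ is the maximum absolute row sum.

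## 2 Models and Representations

### 2.1 Statistical Model

Let $(X_t,S_t)_{t\in\mathbb Z}$ be stationary. The observation $X_t$ takes values in a Borel set $\mathbb X\subseteq\mathbb R^h$, and the hidden regime $S_t$ in $\mathbb S=\{0,\dots,K-1\}$, with $K\ge2$. As in PPS,
$$
S_t\mid (X^{t-1},S^{t-1})\sim Q(X_{t-1},S_{t-1},\cdot),\qquad 
X_t\mid (X^{t-1},S^{t})\sim p(X_{t-1},S_t,\cdot).\tag{1}
$$
Densities are taken with respect to a $\sigma$-finite measure, written $dx$. We regard $Q(x)$ as a $K\times K$ matrix and put
$$
D(x,x')=\operatorname{diag}\big(p(x,s,x')\big)_{s\in\mathbb S},\qquad M(x,x')=Q(x)D(x,x').
$$

**Example 1 (Gaussian-Logistic Model).** Let $x=(y,z)\in\mathbb R^2$ and
$$
Y_t=\mu_{S_t}+\phi Y_{t-1}+\varepsilon_{1,t},\qquad Z_t=\psi Z_{t-1}+\varepsilon_{2,t},
$$
$$
Q(z,s,s')=\frac{\exp(\alpha_{ss'}+\beta_{ss'}z)}{\sum_{r\in\mathbb S}\exp(\alpha_{sr}+\beta_{sr}z)}.
$$
Here $|\phi|,|\psi|<1$, and $\varepsilon_t\sim\mathcal N(0,\Sigma)$ is independent of $(X^{t-1},S^t)$, with $\Sigma$ positive definite. A stationary solution exists because the chain is Feller and $1+|y|+|z|$ is a Lyapunov function. For $K=2$ we use the customary parametrization
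$$
Q(z,s,s)=[1+\exp(-\alpha_s-\beta_sz)]^{-1},\qquad s\in\{0,1\}.\tag{2}
$$
An intercept in the equation for $Z_t$ can be removed by centering. △

### 2.2 Homogeneous Representations

A *homogeneous representation* of (1) is a stationary process $(X_t,V_t)_{t\in\mathbb Z}$, with $V_t$ in a finite set, such that $(X_t)_t$ has the same law as in (1) and
$$
V_t\mid (X^{t-1},V^{t-1})\sim R(V_{t-1},\cdot),\qquad 
X_t\mid (X^{t-1},V^{t})\sim \tilde p(X_{t-1},V_{t-1},V_t,\cdot),\tag{3}
$$
for a constant stochastic matrix $R$ and some densities $\tilde p$. The representation is *standard* if $\tilde p$ does not depend on $V_{t-1}$. A standard representation is thus a model of the form (1) with a constant transition matrix.

Let $n_1$ be the least number of regimes in a homogeneous representation, and $n_0$ the least number in a standard one. Each is infinite if no such representation exists. Taking $(V_{t-1},V_t)$ as the regime makes any representation standard, so
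$$
n_1\le n_0\le n_1^2.\tag{4}
$$

## 3 Observational Equivalence

We require some statistic of the current observation to be roughly uniform, whatever the past and the regime.

**Assumption 1.** There is a Borel function $\kappa:\mathbb X\to[0,1)$ such that the distribution functions $F_{x,s}(a)=\int 1\{\kappa(x')\le a\}\,p(x,s,x')\,dx'$ satisfy
$$
\eta\equiv\sup_{x,s}\ \sup_{0\le a\le1}|F_{x,s}(a)-a|<\frac1{2K(K+1)}.
$$

**Remark 1 (Discussion of Assumption 1).** Suppose one coordinate of $X_t$ has the form
$$
Y_t=m(X_{t-1},S_t)+\sigma(X_{t-1},S_t)\varepsilon_t,
$$
where $\sigma\ge\underline\sigma>0$ and $\varepsilon_t$ is independent of $(X_{t-1},S_t)$ with a Lebesgue density $g$. Take $\kappa(x)=\langle\omega y\rangle$. Adding an independent uniform variable on $[0,1/\omega]$ to $Y_t$ would make $\kappa$ exactly uniform. Hence
$$
\eta\le\sup_{0\le b\le1/(\omega\underline\sigma)}\int|g(a+b)-g(a)|\,da,
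$$
which tends to zero as $\omega\to\infty$. The assumption therefore holds for any mean function, and in particular in Example 1. It places no restriction on $Q$. △

**Theorem 1.** *Suppose Assumption 1 holds. Then (1) has a homogeneous representation whose regimes are i.i.d. and uniform on $\{0,\dots,K\}$. In particular,*
$$
n_1\le K+1,\qquad n_0\le(K+1)^2.
$$
*The representation can be constructed jointly with (1), with the same observations, so that $S_t$ is a fixed function of $(X_t,V_t)$.*

*Proof.* See Appendix A.1.

When the functions $F_{x,s}$ are continuous, one may take
$$
V_t=\Big\lfloor (K+1)\Big\langle F_{X_{t-1},S_t}\big(\kappa(X_t)\big)+\frac{S_t}{K}\Big\rangle\Big\rfloor.\tag{5}
$$
The probability integral transform makes $V_t$ exactly uniform given the past. That transform involves $X_{t-1}$, which is no longer available at date $t+1$, but it differs from $\kappa(X_t)$ by at most $\eta$. The $K$ possible values of $S_t/K$ are $1/K$ apart, while $V_t$ specifies an arc of length $1/(K+1)$. The difference between these lengths absorbs the error, so $S_t$ can be recovered from $(X_t,V_t)$. This is the purpose of the additional regime.

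Theorem 1 has an immediate consequence for testing. Take as null hypothesis the models (1) with constant $Q$, at most $(K+1)^2$ regimes, and unrestricted densities. A test of level $\alpha$ has power at most $\alpha$ against every $K$-regime model satisfying Assumption 1. The same holds for pointwise asymptotic level and power, since the matching null model does not change with the sample size.

There is no conflict with the identification results cited in the Introduction. Given $X_t$, the laws of the future under the $K+1$ new regimes span a space of dimension at most $K$, so the rank conditions fail. The new densities are generally non-Gaussian and may depend on all coordinates of $X_{t-1}$. Evidence that a covariate drives the regimes must therefore rest on restrictions of rank, functional form or exclusion, or on the number of regimes.

The transition matrix obtained by pairing regimes has zero entries, which likelihood theory usually excludes. The next result removes them.

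**Theorem 2.** *Suppose Assumption 1 holds and, for some $c\in(0,1]$,*
$$
Q(x,s,s')\ge c\,Q(x,r,s')\qquad\text{for all }x\in\mathbb X\text{ and }r,s,s'\in\mathbb S.\tag{6}
$$
*Then (1) has a standard representation with $(K+1)^2$ regimes in which every entry of $R$ is positive. Moreover, for some finite constant $\bar C$, its densities satisfy $\tilde p(x,v,x')\le\bar C\,\tilde p(x,v',x')$ for all $x,x',v,v'$.*

*Proof.* See Appendix A.1.

Condition (6) allows the entries of $Q(x)$ to approach zero. Even so, the representation has transition probabilities bounded away from zero and bounded density ratios, which are the uniform versions of Assumptions 1 and 4(ii) of PPS.

Some condition on the noise is indispensable.

**Proposition 1.** *There is a stationary ergodic model (1), with $K=2$ and countable $\mathbb X$, for which $n_1=\infty$.*

*Proof.* See Appendix A.1.

**Remark 2.** If the densities in (1) are Lebesgue densities, Assumption 1 can be dropped at the price of a second lag of $X_t$ in (3). By the argument of Remark 1, for each $x$ there is a least positive integer $\omega(x)$ for which the distribution function of $\langle\omega(x)x'_1\rangle$ is within $1/[4K(K+1)]$ of the uniform one in every regime. The proof of Theorem 1 applies with this statistic, and $S_t$ becomes a function of $(X_{t-1},X_t,V_t)$. △

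## 4 Minimal Representations

This section concerns Example 1. The competing representations are unrestricted; in particular, their densities need only be measurable.

**Assumption 2.** The model is that of Example 1, and: (i) $\phi\psi\neq0$; (ii) $\mu_0,\dots,\mu_{K-1}$ are distinct; (iii) $\det Q(z)$ is not identically zero.

**Remark 3 (Discussion of Assumption 2).** Each part holds for almost every parameter value. If (iii) fails and $K=2$, the model is a mixture autoregression. Then $(X_t)_t$ is a Markov chain and a single regime represents it. △

**Theorem 3.** *Suppose Assumption 2 holds, and either (a) $K=2$ and $Q$ is not constant, or (b) every row of $(\beta_{ss'})$ has distinct entries. Then $n_1=K+1$.*

*Proof.* See Appendix A.2.

Thus, with two regimes, any covariate dependence at all costs exactly one additional regime. Allowing the new regimes to be serially dependent does not reduce this cost.

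For standard representations, the cost is quadratic.

**Theorem 4.** *Suppose Assumption 2 holds. Suppose also that the $2K$ numbers $\mu_s,\phi\mu_s$ $(s\in\mathbb S)$ are linearly independent over the rationals, and that the same is true of the $K^2$ numbers $\beta_{ss'}$. Then*
$$
\frac{K^2+1}{2}\le n_0\le(K+1)^2 .
$$

*Proof.* See Appendix A.2.

The hypotheses hold for almost every parameter value. The lower bound applies even though the transition matrix is driven by a single scalar covariate. We do not know the best constant between $1/2$ and $1$ in front of $K^2$.

The last result shows that, for two regimes, condition (6) is necessary for positivity, however many regimes the representation has.

**Theorem 5.** *Suppose Assumption 2 holds, $K=2$, and $Q$ is given by (2). A standard representation with a strictly positive transition matrix exists if and only if $\beta_0+\beta_1=0$. In that case nine regimes suffice.*

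*Proof.* See Appendix A.2.

## 5 Illustration

In Example 1 the representations can be made smooth, and the link between the covariate and the regimes can be removed altogether.

**Proposition 2.** *In Example 1, the representation of Theorem 1 can be chosen so that its densities are infinitely differentiable in $(x,x')$ and the sequences $(V_t)_t$ and $(Z_t)_t$ are independent. Under (6), the densities in Theorem 2 can be chosen positive and infinitely differentiable. For $K=2$ one may use $\kappa(x)=\langle y/(3\sigma)\rangle$, where $\sigma^2=\operatorname{Var}(\varepsilon_{1,t}\mid\varepsilon_{2,t})$.*

*Proof.* See Appendix A.1.

With two regimes, then, the construction uses only a coarse feature of the data: the outcome modulo three conditional standard deviations.

Consider the stationary version of the Monte Carlo design of PPS. It has $\mu_0=-\mu_1=1$, $\phi=0.9$, $\psi=0.8$, $\alpha_0+\alpha_1=4$ and $\beta_1=-\beta_0=0.5$, so Assumption 2 holds. In this design $Z_t$ is, by construction, a leading indicator of regime changes. By Proposition 2, exactly the same distribution of the data arises from three i.i.d. regimes that are independent of the entire path of $Z_t$. By Theorem 3, no homogeneous model with two regimes generates it. Since the slopes sum to zero, it also arises from a standard nine-regime model with a constant, strictly positive transition matrix and smooth positive densities.

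## A Appendix: Proofs

### A.1 Observational Equivalence

In the proofs of Lemma 1, Theorems 1 and 2, and Proposition 2, let $n=K+1$ and $\mathbb V=\{0,\dots,K\}$. Since $\frac1{2K}-\frac1{2n}=\frac1{2K(K+1)}$, Assumption 1 allows us to fix $\delta>0$ with
$$
\eta+\frac1{2n}+2\delta<\frac1{2K}.\tag{7}
$$
Let $\xi$ be uniform on $[0,1]$. Let $\zeta$ be independent of $\xi$, with an infinitely differentiable density supported in $[-\delta,\delta]$; its only purpose is to smooth (5). Define
$$
U(x,s,x',\xi)=(1-\xi)F_{x,s}(\kappa(x')-)+\xi F_{x,s}(\kappa(x')),
$$
$$
\mathsf v(x,s,x',\xi,\zeta)=\big\lfloor n\langle U(x,s,x',\xi)+s/K+\zeta\rangle\big\rfloor .
$$
For $a\in\mathbb R$ and $v\in\mathbb V$, let $f(a,v)$ be the smallest $s\in\mathbb S$ that minimizes $|a+s/K-(v+\frac12)/n|_{\mathbb T}$. Define stochastic matrices $W(x,x')$, of size $K\times n$, and $L(x)$, of size $n\times K$, by
$$
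W(x,x')_{sv}=\Pr\{\mathsf v(x,s,x',\xi,\zeta)=v\},\qquad L(x)_{vs}=\Pr\{f(\kappa(x)+\zeta,v)=s\}.
$$

**Lemma 1.** *Suppose Assumption 1 holds.*

*(i) If $W(x,x')_{sv}>0$, then $f(\kappa(x'),v)=s$ and row $v$ of $L(x')$ is $e_s$. Hence $W(x,x')L(x')=I$.*

*(ii) For every $x$, all entries of $\int D(x,x')W(x,x')\,dx'$ equal $1/n$.*

*Proof.* (i) Assumption 1 gives $|U-\kappa(x')|\le\eta$. If $v$ is a possible value of $\mathsf v(x,s,x',\xi,\zeta)$ and $|b|\le\delta$, then (7) yields
$$
\Big|\kappa(x')+b+\frac sK-\frac{v+1/2}{n}\Big|_{\mathbb T}\le\eta+2\delta+\frac1{2n}<\frac1{2K}.
$$
For every other element of $\mathbb S$ this distance exceeds $1/(2K)$. Thus $f(\kappa(x')+b,v)=s$.

(ii) Let $X'\sim p(x,s,\cdot)$ be independent of $(\xi,\zeta)$. If a random variable $a$ has distribution function $F$ and $\xi$ is an independent uniform variable, then $(1-\xi)F(a-)+\xi F(a)$ is uniform (Rüschendorf, 2009). So $U(x,s,X',\xi)$ is uniform, and it remains so after an independent rotation modulo one. Hence $\mathsf v(x,s,X',\xi,\zeta)$ is uniform on $\mathbb V$. ∎

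**Proof of Theorem 1.** Let $(\xi_t,\zeta_t)_t$ be i.i.d. copies of $(\xi,\zeta)$, independent of $(X_t,S_t)_t$. Set
$$
V_t=\mathsf v(X_{t-1},S_t,X_t,\xi_t,\zeta_t),\qquad \mathcal G_t=\sigma(X^t,S^t,\xi^t,\zeta^t).
$$
The process $(X_t,V_t)_t$ is stationary and adapted to $(\mathcal G_t)_t$. By Lemma 1(i), almost surely $S_t=f(\kappa(X_t),V_t)$ and row $V_t$ of $L(X_t)$ is $e_{S_t}$.

Write $x=X_{t-1}$. The conditional density of $(X_t,V_t)$ at $(x',v)$, given $\mathcal G_{t-1}$, is therefore
$$
[M(x,x')W(x,x')]_{S_{t-1},v}=[L(x)M(x,x')W(x,x')]_{V_{t-1},v}.
$$
The right-hand side depends on the past only through $(X_{t-1},V_{t-1})$. By Lemma 1(ii), its integral over $x'$ is $1/n$. Thus (3) holds with
$$
R(u,v)=1/n,\qquad \tilde p(x,u,v,x')=n\,[L(x)M(x,x')W(x,x')]_{uv}.\tag{8}
$$
The bound on $n_0$ follows from (4). ∎

**Proof of Theorem 2.** Let $J$ be the $n\times n$ matrix with all entries $1/n$. Choose $\epsilon\in(0,1)$ with $(1-\epsilon)^2=1-c/2$, and put
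$$
C=(1-\epsilon)I+\epsilon J,\qquad \Gamma(x)=\frac{I-(c/2)J}{1-c/2}\,L(x)Q(x).
$$
Then $C^2=(1-c/2)I+(c/2)J$ and $C^2\Gamma=LQ$. The rows of $LQ$ and of $JLQ$ are convex combinations of rows of $Q$. By (6), any such combination is at least $c$ times any other. Hence $\frac12LQ\le\Gamma\le2LQ$. Since the rows of $\Gamma$ sum to one, $\Gamma$ is stochastic. Lemma 1(i) gives
$$
W(x,x')\,C^2\,\Gamma(x')=Q(x').\tag{9}
$$

Take $\mathbb V^2$ as the set of regimes, and define
$$
R\big((u,v),(u',v')\big)=\frac{C_{vu'}}n,\qquad 
\tilde p\big(x,(u,v),x'\big)=n\,[\Gamma(x)D(x,x')W(x,x')C]_{uv}.\tag{10}
$$
The matrix $R$ is stochastic, with entries at least $\epsilon/n^2$. Each $\tilde p$ is a density, by Lemma 1(ii) and because $C$ is doubly stochastic. The entries of $WC$ lie in $[\epsilon/n,1]$. So, with $\bar p(x,x')=\sum_sQ(x,0,s)p(x,s,x')$,
$$
\frac{c\epsilon}{2}\,\bar p(x,x')\le\tilde p\big(x,(u,v),x'\big)\le\frac{2n}{c}\,\bar p(x,x').\tag{11}
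$$
This bounds the density ratios.

It remains to identify the observed law. Transitions of the new model do not depend on the first component $u$ of the current regime. The pair $(x,v)$ is thus a Markov chain, with matrix kernel
$$
\hat M(x,x')=C\,\Gamma(x)D(x,x')W(x,x')\,C.
$$
Let the row vector of measures $\nu(dx)$ be the law of $(X_0,S_0)$, and define
$$
\hat\nu(dx')=\Big[\int\nu(dx)M(x,x')W(x,x')\Big]C\,dx'.
$$
By (9) and the stationarity of $\nu$,
$$
\hat\nu(dx')\,C\,\Gamma(x')=\nu(dx')Q(x').\tag{12}
$$
It follows that $\hat\nu$ is invariant for $\hat M$. One step of the full chain started from $\hat\nu$ then gives an invariant law for the full chain. Finally, (12) and repeated use of (9) show that
$$
\hat\nu(dx_0)\hat M(x_0,x_1)\cdots\hat M(x_{t-1},x_t)\mathbf 1=\nu(dx_0)M(x_0,x_1)\cdots M(x_{t-1},x_t)\mathbf 1
$$
for every $t\ge1$. The two observed processes have the same law. ∎

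**Proof of Proposition 1.** Let $(\theta_j)_{j\ge1}$ be dense in $(0,1)$. Let $(Z_t)_t$ be a Markov chain on $\{(j,k):j\ge1,\ 0\le k\le3j\}$. It moves from $(j,k)$ to $(j,k+1)$ if $k<3j$, and from $(j,3j)$ to $(j',0)$ with probability $2^{-j'}$.

If $Z_{t-1}=(j,k)$ with $k$ divisible by 3, draw $S_t$ afresh from the Bernoulli$(\theta_j)$ distribution; otherwise set $S_t=S_{t-1}$. Put $Y_t=0$ if the second coordinate of $Z_t$ is 2 modulo 3, and $Y_t=S_t$ otherwise. With $X_t=(Y_t,Z_t)$, this is a model of the form (1). It regenerates with finite mean cycle length, so it has a stationary ergodic version.

Suppose it has a homogeneous representation with $N$ regimes, and condition on $Z_0=(j,0)$. For $i=1,\dots,j$, the observation $X_{3i-1}$ is nonrandom and $Y_{3i-2}=Y_{3i}$. These common values are i.i.d. Bernoulli$(\theta_j)$. By the Markov property of $(X_t,V_t)_t$, the variables $Y_{3i-2}$ and $Y_{3i}$ are independent given $V_{3i-1}$. Being equal, they must be functions of it. Thus $Y_{3i}=1\{V_{3i-1}\in E_i\}$ for some set $E_i$.

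Choose $v$ such that the event $\{V_0=v\}$ has conditional probability at least $1/N$. Apply Bessel's inequality to the indicator of this event, divided by its probability, and to the standardized variables $Y_{3i}$. This gives
$$
\sum_{i=1}^j\big(R^{3i-1}(v,E_i)-\theta_j\big)^2\le N.
$$
So $|R^{3i-1}(v,E_i)-\theta_j|\le\sqrt{2N/j}$ for some $i\ge j/2$. The powers of a finite stochastic matrix have finitely many limit points, and there are finitely many pairs $(v,E_i)$. Hence $(\theta_j)_j$ has finitely many limit points, a contradiction. ∎

**Proof of Proposition 2.** Take $\kappa(x)=\langle\omega y\rangle$. In the construction above, replace $F_{x,s}$ by the distribution function $F_{x,s,z'}$ of $\kappa(X_t)$ given $(X_{t-1},S_t,Z_t)=(x,s,z')$. Under this conditioning, $Y_t\sim\mathcal N(m,\sigma^2)$, where $m$ is affine in $(x,z')$ for each $s$. Integrating the Fourier series of the wrapped normal density gives
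$$
F_{x,s,z'}(a)=a+\sum_{k\ge1}\frac{e^{-2\pi^2k^2\omega^2\sigma^2}}{\pi k}\big[\sin2\pi k(a-\omega m)+\sin2\pi k\omega m\big].\tag{13}
$$
Therefore
$$
\eta\le\frac2\pi\sum_{k\ge1}k^{-1}e^{-2\pi^2k^2\omega^2\sigma^2},
$$
which is small for large $\omega$. For $\omega\sigma=1/3$ the bound is below $0.072<1/12$, which suffices when $K=2$. Lemma 1 continues to hold, with part (ii) proved conditionally on $z'$. The proofs of Theorems 1 and 2 are unchanged.

By (13), $F_{x,s,z'}(\kappa(x'))$ agrees modulo one with a smooth function of $(x,x')$. Because $\zeta$ has a smooth density, the entries of $W$ are smooth periodic functions of this quantity, and those of $L$ are smooth periodic functions of $\omega y$. The densities (8) and (10) are therefore smooth, and the latter are positive by (11).

In Theorem 1, $V_t$ is now independent of $\mathcal G_{t-1}\vee\sigma(S_t,Z_t)$. Thus the pairs $(V_t,\varepsilon_{2,t})$ are i.i.d. with independent components. Since $Z_t=\sum_{i\ge0}\psi^i\varepsilon_{2,t-i}$, the sequences $(V_t)_t$ and $(Z_t)_t$ are independent. ∎

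### A.2 Minimal Representations

Throughout this section Assumption 2 holds, and "a.e." refers to Lebesgue measure. Since $\det Q$ is analytic, $Q(z)$ is invertible for a.e. $z$.

Let $A=\operatorname{diag}(\phi,\psi)$ and let $g$ be the $\mathcal N(0,\Sigma)$ density. Write the first coordinate of $\Sigma^{-1}\varepsilon$ as $\ell(\varepsilon)=\gamma\varepsilon_1+\gamma'\varepsilon_2$, where $\gamma>0$. Then
$$
p(x,s,x')=g(x'-Ax)\exp\{\mu_s\,\ell(x'-Ax)-\gamma\mu_s^2/2\}.\tag{14}
$$
By stationarity, $(X_0,S_0)$ has a continuous, strictly positive row vector of densities $\nu(x)$. Define
$$
a_t(x_0^t)=\nu(x_0)M(x_0,x_1)\cdots M(x_{t-1},x_t).
$$
For $w=(x_0,x_1)$, let $\pi(w,x)=a_2(w,x)/[a_2(w,x)\mathbf 1]$. This is the distribution of the current regime given three observations, and it is continuous in $(w,x)$.

We use two lemmas. The first shows that the range of $\pi(\cdot,x)$ is nondegenerate, uniformly in $x$.

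**Lemma 2.** *There is an invertible matrix $\Pi$ whose rows belong to the closure of $\{\pi(w,x):w\in\Omega\}$, for every $x$ and every set $\Omega\subseteq\mathbb R^4$ of full measure. In particular, the vectors $a_2(w,x)$, $w\in\Omega$, span $\mathbb R^K$. If $K=2$, the closure also contains $e_0$ and $e_1$.*

*Proof.* By continuity we may take $\Omega=\mathbb R^4$. Set $z_0=z_1=0$ and fix $l\in\mathbb R$. As $\phi\ne0$, we can choose $y_1$ so that $\ell(x-Ax_1)=l$, and then move $y_0$ so that $\ell(x_1-Ax_0)\to+\infty$.

After normalization, the entries of $\nu(x_0)Q(0)$ are at least the smallest entry of $Q(0)$. By (14), the normalized vector $\nu(x_0)M(x_0,x_1)$ therefore tends to $e_{s^*}$, where $s^*$ maximizes $\mu_s$. Hence $\pi(w,x)$ tends to the probability vector proportional to
$$
\big(Q(0,s^*,s)\,e^{-\gamma\mu_s^2/2}\,e^{\mu_sl}\big)_{s\in\mathbb S},
$$
which does not depend on $x$. For $l=0,\dots,K-1$ these vectors are linearly independent, by the Vandermonde determinant. For $K=2$, letting $l\to\pm\infty$ gives the unit vectors. ∎

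Now consider any homogeneous representation with $N$ regimes. Put $\tilde M(x,x')_{uv}=R(u,v)\tilde p(x,u,v,x')$, so that
$$
\int\tilde M(x,x')\,dx'=R.
$$
Define $\tilde a_t$ like $a_t$, using $\tilde M$ and the vector of densities of $(X_0,V_0)$. Equality of the observed laws means that $a_t\mathbf 1=\tilde a_t\mathbf 1$ a.e., for every $t$.

**Lemma 3.** *There is a bounded measurable $N\times K$ matrix function $G$ such that, for every $t\ge0$,*
$$
a_t(x_0^t)\,Q(z_t)=\tilde a_t(x_0^t)\,G(x_t)\qquad\text{a.e.}\tag{15}
$$
*Moreover, $G(x)$ has rank $K$ for a.e. $x$, so $N\ge K$.*

*Proof.* The $K$ functions $\varepsilon\mapsto g(\varepsilon_1-\mu_s,\varepsilon_2)$ are linearly independent. Their $L^2$-dual basis within their span is a bounded row-vector function $\chi$ satisfying
$$
\int p(x,s,x')\chi(x'-Ax)\,dx'=e_s.
$$
Multiply the identity $a_{t+1}\mathbf 1=\tilde a_{t+1}\mathbf 1$ by $\chi(x_{t+1}-Ax_t)$ and integrate over $x_{t+1}$. This gives (15) with
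$$
G(x)=\int\tilde M(x,x')\mathbf 1\,\chi(x'-Ax)\,dx'.
$$
Each coordinate of $\tilde M(x,\cdot)\mathbf 1$ is a probability density, so $G$ is bounded. The rank statement follows from (15) with $t=2$, Fubini's theorem and Lemma 2. ∎

**Proof of Theorem 3.** By Theorem 1 and Lemma 3, it is enough to rule out $N=K$. Suppose such a representation exists.

*Step 1: a bounded change of basis.* The matrix $H(x)=Q(z)G(x)^{-1}$ is defined and invertible a.e. By (15),
$$
\tilde a_t=a_tH(x_t)\qquad\text{a.e., for every }t.\tag{16}
$$
In particular, $\pi(w,x)H(x)$ is a probability vector for a.e. $(w,x)$. By Lemma 2, $\Pi H(x)$ is stochastic for a.e. $x$, so $H$ is essentially bounded.

Substitute (16) into $\tilde a_3=\tilde a_2\tilde M$. The spanning property in Lemma 2 gives
$$
M(x,x')H(x')=H(x)\tilde M(x,x')\qquad\text{a.e.}
$$
Put $B(x)=\int D(x,x')H(x')\,dx'$. Integrating over $x'$, and using $Q=HG$, we obtain
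$$
Q(z)B(x)=H(x)R,\qquad G(x)B(x)=R\qquad\text{a.e.}\tag{17}
$$
The entries of $B$ are Gaussian convolutions of bounded functions. So $B$ is smooth, and it and each of its derivatives are bounded.

Suppose $Rb=0$ for a column vector $b$. Then $B(x)b=0$ for a.e. $x$ by (17), and for all $x$ by continuity. The matrix $A$ is invertible, and Gaussian convolution is injective on bounded functions. Hence $Hb=0$ a.e., and $b=0$. Thus $R$ is invertible.

Since $G$ is bounded, (17) now shows that $\det B$ is bounded away from zero. By continuity it has constant sign. Substituting the first identity in (17) into the definition of $B$ gives
$$
B(x)R=\int D(x,x')Q(z')B(x')\,dx'\qquad\text{for all }x.\tag{18}
$$

*Step 2: $B$ does not depend on $y$.* Row $s$ of the right-hand side of (18) is the expectation of row $s$ of $QB$ at the point $(\mu_s+\phi y+\varepsilon_1,\ \psi z+\varepsilon_2)$. Differentiating $j$ times in $y$, and using $\|Q\|=1$, we get
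$$
\sup_x\|\partial_y^jB\|\le|\phi|^j\,\|R^{-1}\|\,\sup_x\|\partial_y^jB\|.
$$
Hence $\partial_y^jB=0$ for large $j$. A bounded polynomial is constant, so $B=B(z)$, and (18) becomes
$$
B(z)R=E\big[(QB)(\psi z+\varepsilon_2)\big].\tag{19}
$$

*Step 3: behavior at infinity.* The matrix $Q(z)$ has limits $Q_\pm$ as $z\to\pm\infty$. Its derivatives of every positive order are bounded and vanish at infinity. Let
$$
\Lambda_j=\limsup_{|z|\to\infty}\|B^{(j)}(z)\|<\infty.
$$
Differentiate (19) $j$ times. The Leibniz rule and the reverse Fatou lemma give $\Lambda_j\le|\psi|^j\|R^{-1}\|\Lambda_j$. So $\Lambda_j=0$ for large $j$.

Let $|z_k|\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of $B(z_k+\cdot)$ converges locally uniformly, together with all derivatives. The limit is a bounded polynomial, hence constant. It follows that $B(z+b)-B(z)\to0$ as $|z|\to\infty$, for each real $b$. Dominated convergence in (19) yields $B(z)R-Q(\psi z)B(\psi z)\to0$, and so
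$$
\det R\,\det B(z)-\det Q(\psi z)\,\det B(\psi z)\longrightarrow0\qquad(|z|\to\infty).\tag{20}
$$
Recall that $\det B$ is bounded, bounded away from zero, and of constant sign. Hence $\det Q_+$ and $\det Q_-$ are both nonzero and have the sign of $\det R$.

*Step 4: contradiction.* In case (a), $\det Q(z)=Q(z,0,0)+Q(z,1,1)-1$. If $\beta_0\beta_1\neq0$, then $\det Q_+=-\det Q_-$. If exactly one slope is zero, and $q\in(0,1)$ is the corresponding constant probability, the two determinants are $q$ and $q-1$. Both possibilities contradict Step 3.

In case (b), $Q_+$ and $Q_-$ are stochastic matrices of zeros and ones. Being invertible, they are permutation matrices. Taking upper limits of absolute values in (20) gives $|\det R|=1$. By Hadamard's inequality, $R$ is then a permutation matrix, so $R^k=I$ for some $k\ge1$.

Let $\mathcal T$ be the transition operator of the stationary Markov chain $\Upsilon_t=(Z_{t-1},S_t)$, which has a strictly positive transition density. View each column $b$ of $B$ as a bounded function on $\mathbb R\times\mathbb S$. Equation (19) says that $\mathcal TB=BR$, so $\mathcal T^kb=b$. Therefore
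$$
E\big[(b(\Upsilon_k)-b(\Upsilon_0))^2\big]=2E[b(\Upsilon_0)^2]-2E\big[b(\Upsilon_0)\,\mathcal T^kb(\Upsilon_0)\big]=0.
$$
By positivity and continuity, $b$ is constant. All rows of $B$ are thus equal, which contradicts $\det B\neq0$. ∎

**Proof of Theorem 4.** The upper bound is part of Theorem 1. Consider a standard representation with $N$ regimes, so that $\tilde M(x,x')=R\tilde D(x,x')$ with $\tilde D$ diagonal.

*Step 1: a small $N$ forces a polynomial relation.* Apply (15) with $t=4$ and $x_0^4=(w,\dot x,x,\ddot x)$. Writing $\Xi(x)=D(\dot x,x)Q(z)D(x,\ddot x)$, we have, a.e.,
$$
a_2(w,\dot x)\,Q(\dot z)\,\Xi(x)\,Q(\ddot z)=\tilde a_2(w,\dot x)\,R\,\tilde D(\dot x,x)\,R\,\tilde D(x,\ddot x)\,G(\ddot x).
$$
By Fubini's theorem, fix $(\dot x,\ddot x)$ such that $Q(\dot z)$ and $Q(\ddot z)$ are invertible and, for a.e. $w$, the identity holds for a.e. $x$. By Lemma 2, we can choose $K$ such values of $w$ for which the vectors $a_2(w,\dot x)$ are linearly independent. Stacking the resulting identities gives constant matrices $B_1,B_2$ such that
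$$
\Xi(x)=B_1\,\tilde D(\dot x,x)\,R\,\tilde D(x,\ddot x)\,B_2\qquad\text{for a.e. }x.
$$

Regard the diagonal entries $d_1,\dots,d_N$ and $d'_1,\dots,d'_N$ of the two matrices $\tilde D$ as indeterminates. The $K^2$ entries of the right-hand side are linear combinations of the products $d_ud'_v$. They lie in the field generated over $\mathbb R$ by the $2N-1$ elements
$$
d_1d'_v\quad(1\le v\le N),\qquad d_u/d_1\quad(2\le u\le N).
$$
If $K^2>2N-1$, they are algebraically dependent. There is then a nonzero real polynomial $P$ such that $P(\Xi(x))=0$ for a.e. $x$, and for all $x$ by continuity.

*Step 2: no such relation exists.* By (14),
$$
\Xi_{ss'}(x)=c_{ss'}\,g_*(x)\,e^{\gamma(\mu_s-\phi\mu_{s'})y}\,h_s(z)\,\bar h_{s'}(z)\,e^{\beta_{ss'}z}.
$$
Here the $c_{ss'}$ are positive constants, and $h_s,\bar h_{s'}$ are positive functions, with the logistic denominator absorbed in $h_s$. The factor $g_*(x)=g(x-A\dot x)g(\ddot x-Ax)$ has a logarithm that is quadratic in $y$, with leading coefficient $-\gamma(1+\phi^2)/2\ne0$.

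Consider a monomial $\prod_{s,s'}\Xi_{ss'}^{k_{ss'}}$. Let $k_{s\cdot}$, $k_{\cdot s}$ and $|k|$ be the row sums, column sums and total of its exponents. For fixed $z$, the monomial depends on $y$ through
$$
g_*(x)^{|k|}\exp\Big\{\gamma y\sum_s(k_{s\cdot}\,\mu_s-k_{\cdot s}\,\phi\mu_s)\Big\}.
$$
If two monomials differ in a row or column sum, the logarithms of these functions differ by a nonconstant polynomial in $y$. Indeed, the quadratic terms differ if the totals differ, and otherwise the linear terms differ by rational independence. Among finitely many such functions, one dominates the rest as $y\to\infty$, so they are linearly independent.

Hence the terms of $P(\Xi(x))$ with given row and column sums add up to zero separately. Within such a group, the factors involving $y$, $h_s$ and $\bar h_{s'}$ are common. Cancelling them leaves a linear relation among the functions $\exp\{z\sum k_{ss'}\beta_{ss'}\}$. Their exponents are distinct by rational independence, so all coefficients of $P$ vanish. We conclude that $K^2\le2N-1$. ∎

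**Proof of Theorem 5.** Under (2),
$$
\frac{Q(z,0,0)\,Q(z,1,1)}{Q(z,0,1)\,Q(z,1,0)}=\exp\{\alpha_0+\alpha_1+(\beta_0+\beta_1)z\}.\tag{21}
$$
If $\beta_0+\beta_1=0$, the odds in the two rows of $Q(z)$ differ by a constant factor. Then (6) holds with $c=e^{-|\alpha_0+\alpha_1|}$, and Theorem 2 gives a representation with nine regimes.

Conversely, suppose a standard representation has all entries of $R$ at least $\epsilon>0$. Then $\tilde\pi R\ge\epsilon\,\tilde\pi'R$ for any probability vectors $\tilde\pi$ and $\tilde\pi'$. The conditional density of the next observation, given the last three, is the same in both models:
$$
\pi(w,x)\,Q(z)D(x,x')\mathbf 1=\frac{\tilde a_2(w,x)}{\tilde a_2(w,x)\mathbf 1}\,R\,\tilde D(x,x')\mathbf 1\qquad\text{a.e.}
$$
Consequently,
$$
\pi(w,x)\,Q(z)D(x,x')\mathbf 1\ge\epsilon\,\pi(w',x)\,Q(z)D(x,x')\mathbf 1
$$
for a.e. $(w,w',x,x')$, and everywhere by continuity.

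By Lemma 2, we may replace $\pi(w,x)$ and $\pi(w',x)$ by any unit vectors $e_s$ and $e_r$. Divide by $p(x,s',x')$, and let $y'$ diverge in the direction in which regime $s'$ dominates in (14). This gives $Q(z,s,s')\ge\epsilon\,Q(z,r,s')$ for all $z,r,s,s'$. The ratio (21) is then at most $\epsilon^{-2}$ for every $z$, which forces $\beta_0+\beta_1=0$. ∎
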